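# When Do Sampled Mixed Policies Have a Continuous-Time Limit? A Lorentz Cone Criterion for Controlled Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning implements a mixed policy by drawing an action at each point of a time grid. We ask whether the resulting Euler chain converges in law as the mesh vanishes, when the volatility is controlled and the policy is an arbitrary Borel function of the state. Throughout, policies and coefficients are independent of time, the coefficients are bounded, and the covariance is uniformly elliptic. Let $V$ be a linear space of symmetric matrices containing a positive definite one. We prove that convergence holds for all models with covariances in $V$, and all policies, if and only if the positive semidefinite matrices of $V$ form a Lorentz cone. The same condition characterizes weak uniqueness for all measurable diffusion matrices with values in $V$. Convergence thus holds in dimensions one and two. For volatilities continuous in the state, uniformly in the action, it also holds in every dimension when there are two actions, or when the volatility of only one coordinate is controlled. It can fail in every dimension $d\ge3$ with three actions and constant diagonal volatilities, even for a policy which samples each action with probability bounded away from zero.

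## 1. Introduction

Continuous-time Reinforcement Learning (RL) relies on a substitution. The agent draws actions from a mixed policy at closely spaced times, and the analyst studies instead a diffusion whose drift and covariance are averaged over that policy [21]. This diffusion is the relaxed model of stochastic control [9]. The substitution presupposes that the sampled dynamics have a limit.

Several works justify it for regular policies. Carmona and Laurière [6] prove strong convergence for Lipschitz policies when only the drift is controlled. They identify controlled volatility as the main obstacle, and point to the martingale problem as the proper formulation in that case. Jia, Ouyang and Zhang [13] obtain weak rates with controlled volatility, assuming regular coefficients and a well-posed relaxed equation. Bender and Thuan [2] study a limiting equation driven by martingale measures under Lipschitz conditions. In a Markov Decision Process (MDP), however, a policy is only required to be measurable.

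For such a policy the relaxed covariance is only measurable, and a second stream of literature becomes relevant. Weak uniqueness for time-independent, uniformly elliptic, measurable coefficients holds in dimension at most two [14, 20], and for various special geometries of the discontinuities [1, 16]. Nadirashvili [18] showed that it can fail in dimension three; see also Safonov [19], and [8] for recent consequences in control. These examples exhibit two regularizations of one coefficient with different limits. They leave open whether a fixed procedure, such as sampling on a uniform grid, selects one solution. Convergence results for Euler schemes with irregular coefficients [22, 23] use uniqueness to identify the limit.

Our objective is to determine which linear constraints on the covariance guarantee a limit for every policy. We work with bounded, uniformly elliptic, time-independent models and stationary Borel policies. The answer (Theorem 9) is that the positive semidefinite matrices satisfying the constraints must form a cone over an ellipsoid. Whenever they do not, we construct a coefficient with finitely many values whose Euler scheme does not converge in law. Planar uniqueness and the existence of three-dimensional counterexamples are both instances of this criterion. It also shows that weak uniqueness always holds for a positive definite coefficient with two values, and can fail for one with three. To our knowledge, neither the classification nor the divergence of the scheme has appeared before.

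The sufficiency proof uses the $L^2$ method of Cordes [7]. Necessity is the main contribution. Like the earlier counterexamples, it involves infinitely many scales. We borrow the homogenization formula for layered media [3], the use of iterated laminates from convex integration [10, 17], and Burkholder's idea [4] of encoding all constructions in one concave function. The new step is a rigidity argument. If this function is finite, it is a multiple of the dual Hilbert metric of the set of normalized covariances, and that set is an ellipse.

Section 2 introduces the model and identifies its limit points. Section 3 proves convergence under the Lorentz condition. Section 4 contains the rigidity argument, and Section 5 deduces divergence and the classification. Section 6 discusses the scope of the results.

## 2. The State of Affairs with Measurable Policies

We write $\mathbb S^d$ for the symmetric $d\times d$ matrices, $a:H=\operatorname{tr}(aH)$, and $|a|^2=a:a$. The exponent $p=2d$ is fixed throughout.

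### 2.1. Sampled and Relaxed Dynamics

A *model* consists of a Polish action space $A$ and bounded Borel maps $b:\mathbb R^d\times A\to\mathbb R^d$ and $\sigma:\mathbb R^d\times A\to\mathbb R^{d\times d}$, such that the *covariances* $\sigma\sigma^*(x,\alpha)$ are uniformly positive definite. A *policy* is a Borel map $\pi:\mathbb R^d\to\mathcal P(A)$.

Fix $T>0$ and $x_0\in\mathbb R^d$. Put $h=T/N$ and $t_n=nh$ for all $n\ge0$. At time $t_n$ an action $\alpha_n$ is drawn from $\pi(\hat X_{t_n})$, using fresh randomness independent of the Brownian motion $W$. The state starts from $x_0$ and evolves by
$$
\hat X_t=\hat X_{t_n}+b(\hat X_{t_n},\alpha_n)(t-t_n)+\sigma(\hat X_{t_n},\alpha_n)(W_t-W_{t_n}),\qquad t_n\le t\le t_{n+1}. \tag{1}
$$
At grid times this is the scheme of [6]. The relaxed coefficients and generator are
$$
a^\pi(x)=\int_A\sigma\sigma^*(x,\alpha)\,\pi(x)(d\alpha),\qquad b^\pi(x)=\int_A b(x,\alpha)\,\pi(x)(d\alpha),\qquad L^\pi=\tfrac12a^\pi:D^2+b^\pi\cdot\nabla .
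$$
If $\phi$ has bounded second and third derivatives, Taylor's formula gives
$$
\mathbb E\big[\phi(\hat X_{t_{n+1}})-\phi(\hat X_{t_n})\,\big|\,\hat X_{[0,t_n]}\big]=hL^\pi\phi(\hat X_{t_n})+O(h^{3/2}), \tag{2}
$$
with a constant depending only on $\phi$, $T$ and the bounds on the coefficients.

### 2.2. Limit Points of the Sampled Dynamics

We use Krylov's estimate [15, §2.3]: an Itô process with bounded coefficients and uniformly positive definite covariance satisfies
$$
\mathbb E\int_0^t|\psi(X_s)|\,ds\le C\|\psi\|_{L^d}, \tag{3}
$$
where $C$ depends only on $d$, $t$, the bounds and the ellipticity constant. The next two statements are close to results of [23]. We include the short proofs.

**Lemma 1.** *For every $t>0$ and Borel function $\psi$,*
$$
h\sum_{0<t_n\le t}\mathbb E|\psi(\hat X_{t_n})|\le C\|\psi\|_{L^p},
$$
*where $C$ depends only on $d,t,T$, the bounds and the ellipticity constant.*

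*Proof.* Let $s\in[t_n-h/4,t_n]$. Given $\hat X_{t_{n-1}}$ and $\alpha_{n-1}$, the variables $\hat X_{t_n}$ and $\hat X_s$ have Gaussian densities $\varphi$ and $\varphi_s$. The covariance of the second is that of the first times a factor in $[3/4,1]$, and the means differ by $O(h)$. Hence $\int\varphi^2/\varphi_s\le C$, and the Cauchy–Schwarz inequality gives
$$
\mathbb E|\psi(\hat X_{t_n})|\le C\big(\mathbb E\,\psi(\hat X_s)^2\big)^{1/2}.
$$
Integrate in $s$, sum over $n$, use Cauchy–Schwarz again, and apply (3) to $\psi^2$. ∎

**Proposition 2.** *The laws of $\hat X$ on $C([0,\infty);\mathbb R^d)$ are tight. Every limit point as $N\to\infty$ solves the martingale problem for $L^\pi$. Along a convergent subsequence with limit $X$, for $f$ bounded Borel and $g$ bounded continuous,*
$$
\mathbb E\Big[g(\hat X_T)+h\sum_{n<N}f(\hat X_{t_n},\alpha_n)\Big]\longrightarrow
\mathbb E\Big[g(X_T)+\int_0^T\!\!\int_A f(X_t,\alpha)\,\pi(X_t)(d\alpha)\,dt\Big]. \tag{4}
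$$

*Proof.* Tightness follows from the boundedness of the coefficients. Along a convergent subsequence, for a bounded continuous path functional $G$ and $\psi\in C_c(\mathbb R^d)$,
$$
\mathbb E\Big[G(\hat X)\,h\sum_{s\le t_n<t}\psi(\hat X_{t_n})\Big]\longrightarrow\mathbb E\Big[G(X)\int_s^t\psi(X_r)\,dr\Big]. \tag{5}
$$
By Lemma 1, the expected occupation measure of $X$ on $[0,t]$ therefore has a density in the dual of $L^p$. Approximation in $L^p$ now extends (5) to bounded Borel $\psi$ with compact support, the term $n=0$ being $O(h)$. Tightness removes the restriction on the support.

Take $\psi=L^\pi\phi$ with $\phi\in C_c^\infty$, and let $G$ depend only on the path up to time $s$. Then (2) and (5) give the martingale property. Taking $G=1$ and $\psi(x)=\int f(x,\alpha)\pi(x)(d\alpha)$ gives (4). ∎

## 3. Lorentz Cones and the Convergence of Mixed Policies

**Definition 3.** A linear subspace $V\subset\mathbb S^d$ containing a positive definite matrix is *Lorentzian* if it has a basis $E_0,\dots,E_k$ such that
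$$
\sum_{j=0}^k z_jE_j\succeq0\quad\Longleftrightarrow\quad z_0\ge(z_1^2+\dots+z_k^2)^{1/2}.
$$
Equivalently, the set $\{a\in V:a\succeq0,\ \operatorname{tr}a=1\}$ is an ellipsoid, points and segments included.

Here are three examples.

1. The spaces $\mathbb S^1$ and $\mathbb S^2$ are Lorentzian.
2. The span of two positive definite matrices is Lorentzian, in any dimension. This covers two actions.
3. For a fixed positive definite $\Gamma\in\mathbb S^{d-1}$, the matrices $\begin{pmatrix}s&\rho^*\\ \rho&t\Gamma\end{pmatrix}$ form a Lorentzian space. Indeed, they are positive semidefinite exactly when $s,t\ge0$ and $st\ge\rho^*\Gamma^{-1}\rho$. This covers models in which only the first row of $\sigma$ depends on the action, such as a controlled wealth together with uncontrolled factors.

The diagonal $3\times3$ matrices do not form a Lorentzian space, since the corresponding set is a triangle.

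**Theorem 4.** *Assume one of the following.*

1. *All the covariances $\sigma\sigma^*(x,\alpha)$ lie in one Lorentzian space.*
2. *The map $\sigma\sigma^*$ is continuous in $x$, uniformly in $\alpha$, and for each $x$ the matrices $\sigma\sigma^*(x,\alpha)$, $\alpha\in A$, lie in a Lorentzian space $V_x$.*

*Then for every policy the martingale problem for $L^\pi$ is well posed, $\hat X$ converges in law to its solution, and (4) holds along the whole sequence.*

*Proof.* Proposition 2 gives existence and reduces the theorem to uniqueness. We use four standard facts from [20, §§6.2 and 6.4–6.6], for bounded, measurable, uniformly elliptic, time-independent coefficients.

- Uniqueness of the one-dimensional marginals from every starting point implies uniqueness.
- Adding a bounded Borel drift preserves well-posedness.
- So does multiplying the generator by a Borel function bounded above and away from zero.
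- Coefficients which agree near each point with well-posed coefficients are well posed.

**Step 1: An $L^2$ estimate.** Consider a Lorentzian space with basis as in Definition 3. The matrix $E_0$ is interior to the cone, hence positive definite. After a linear change of the state variable, $E_0=I$. The definition then gives $\sum_{j\ge1}(\xi^*E_j\xi)^2\le|\xi|^4$, so by Plancherel's identity
$$
\sum_{j\ge1}\|E_j:D^2u\|_2^2\le\|\Delta u\|_2^2=\|D^2u\|_2^2,\qquad u\in H^2(\mathbb R^d).
$$
For $\kappa+\kappa'<1$, let $\mathcal K$ be the compact convex set of matrices $I+\sum_{j\ge1}z_jE_j+R$ with $|z|\le\kappa$, $R\in\mathbb S^d$ and $|R|\le\kappa'$. They are positive definite. Every Borel $a:\mathbb R^d\to\mathcal K$ satisfies
$$
\|(a-I):D^2u\|_2\le(\kappa+\kappa')\|\Delta u\|_2 .
$$
Put $L=\frac12a:D^2$ and fix $\lambda>0$. By a Neumann series around $\lambda-\frac12\Delta$, the operator $\lambda-L:H^2\to L^2$ is invertible. The norm of its inverse is bounded independently of $a$.

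Let $f\in C_c^\infty$ and $u=(\lambda-L)^{-1}f$. Mollifying $a$ gives operators $L_n$ in the same class and smooth solutions $u_n$, with $|u_n|\le\|f\|_\infty/\lambda$. Since $(\lambda-L_n)(u_n-u)=(L_n-L)u\to0$ in $L^2$, we have $u_n\to u$ in $H^2$. The Krylov–Safonov estimate [11, Corollary 9.24] bounds a local Hölder norm of $u_n$ in terms of the ellipticity constants, $\|u_n\|_\infty$ and $\|L_nu_n\|_\infty$. Thus $u$ has a bounded continuous version.

**Step 2: Uniqueness for $\mathcal K$-valued coefficients.** Consider a solution of the martingale problem for $L$ whose initial law has a density $\nu\in L^2$. The measure $m(dx)=\mathbb E\int_0^\infty e^{-\lambda t}\mathbf 1_{\{X_t\in dx\}}dt$ satisfies
$$
\int(\lambda-L)\phi\,dm=\int\phi\,\nu\,dx,\qquad\phi\in C_b^2. \tag{6}
$$
We average the coefficient against $m$, in the spirit of Markovian projection [12]. For a Gaussian mollifier $\varphi_\epsilon$, put $m_\epsilon=m*\varphi_\epsilon$ and $a_\epsilon=((am)*\varphi_\epsilon)/m_\epsilon$. Then $m_\epsilon\in L^2$, and $a_\epsilon$ takes values in $\mathcal K$ by convexity. For $v\in H^2$, equation (6) with $\phi=v*\varphi_\epsilon$ reads
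$$
\int\big(\lambda v-\tfrac12a_\epsilon:D^2v\big)m_\epsilon\,dx=\int v\,(\nu*\varphi_\epsilon)\,dx.
$$
By Step 1 we may choose $v$ so that the bracket equals $m_\epsilon$. This gives $\|m_\epsilon\|_2\le C\|\nu\|_2$. Hence $m$ has an $L^2$ density, and (6) extends to $\phi\in H^2$. Taking $\phi=u$, we obtain
$$
\mathbb E\int_0^\infty e^{-\lambda t}f(X_t)\,dt=\mathbb E\,u(X_0). \tag{7}
$$
Conditioning on $\{\nu(X_0)\le n\}$ and letting $n\to\infty$ extends (7) to every absolutely continuous initial law.

Now let a solution start from a point $x$. Shift it by an independent time, uniform on $[0,\epsilon]$. The shifted process is again a solution, and its initial law is absolutely continuous by (3). Apply (7) and let $\epsilon\to0$. Since $u$ is bounded and continuous, (7) holds for the solution started from $x$. As $f$ and $\lambda$ are arbitrary, its one-dimensional marginals are determined. This proves uniqueness.

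**Step 3: Conclusion.** Under the first assumption, $a^\pi$ takes values in a compact subset of the interior of the cone. Hence $a^\pi=\tau\,(I+\sum_{j\ge1}z_jE_j)$, where the function $\tau$ is bounded above and away from zero, and $|z|\le\kappa<1$. Step 2 applies to $a^\pi/\tau$, and we restore the factor $\tau$ and the drift.

Under the second assumption, fix $y$ and put $a^y(x)=\int\sigma\sigma^*(y,\alpha)\pi(x)(d\alpha)$. This field takes values in $V_y$, so it has the form just described. Choose $0<\kappa'<1-\kappa$. On a small ball around $y$ we have $|a^\pi-a^y|\le\kappa'\tau$. The field equal to $a^\pi$ on this ball and to $a^y$ elsewhere is therefore $\tau$ times a $\mathcal K$-valued field, and is well posed. Adding the drift and localizing completes the proof. ∎

## 4. Laminates in the Search for Instability

In this section $V\subset\mathbb S^d$ has dimension three and contains a positive definite matrix. We put
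$$
\mathcal C=\{M\in V:M\succeq0\},\qquad \Omega=\{a\in V:a\succ0,\ \operatorname{tr}a=1\},\qquad V_0=\{D\in V:\operatorname{tr}D=0\}.
$$
Thus $\Omega$ is a bounded convex planar domain. We fix an open disc $U$ with $\bar U\subset\Omega$. For $\xi\in\mathbb R^d\setminus\{0\}$, let $w_\xi(M)=\xi^*M\xi$. These functionals span $V^*$.

### 4.1. Laminates and Their Sensitivity

Suppose that $a_1,a_2\in\Omega$ alternate in thin layers orthogonal to $\xi$, with positive volume fractions $\theta_1+\theta_2=1$. With $w=w_\xi$, the effective covariance is
$$
\bar a=\frac{\theta_1a_1/w(a_1)+\theta_2a_2/w(a_2)}{\theta_1/w(a_1)+\theta_2/w(a_2)}. \tag{8}
$$
For now (8) is a definition; Lemma 7 gives its analytic meaning. The map $a\mapsto a/w(a)$ is a diffeomorphism from $\Omega$ onto the convex set $\Omega_w=\{M\in V:M\succ0,\ w(M)=1\}$. In this chart, (8) is the ordinary barycenter with weights $\theta_1,\theta_2$.

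A *tree* is a finite binary tree with data $(\xi,\theta_1,\theta_2)$ at each interior node. A *laminate* is a tree with a label $a_\ell\in\Omega$ at each leaf. Applying (8) recursively gives its *root value* $F((a_\ell))$, a smooth function of the labels. The *volume* $\theta_\ell$ of a leaf is the product of the fractions on the path to it. The *mean* of the laminate is $\sum_\ell\theta_\ell a_\ell$.

The root value is what a diffusion sees. The mean is what the chain (1) sees when its steps are much longer than the layers.

For $\eta\in V_0^*$, the *sensitivity* of a laminate is the seminorm
$$
\sum_{\ell:\,a_\ell\in U}|\eta\circ\partial_\ell F|, \tag{9}
$$
where $\partial_\ell F$ is the differential with respect to $a_\ell$. Let $S(a,\eta)\in[0,\infty]$ be the supremum of (9) over all laminates with root value $a$. The one-leaf tree shows that $S(a,\eta)\ge|\eta|$ for $a\in U$.

### 4.2. Warm-Up with Diagonal Matrices

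For diagonal $3\times3$ matrices and $\xi=e_3$, the chart has coordinates $y_i=a_{ii}/a_{33}$, $i=1,2$. Measure a perturbation by the difference between the largest and smallest of $\delta y_1/y_1$, $\delta y_2/y_2$ and $0$. Up to a constant, this is the Hilbert metric of the triangle.

Mix $(3,1)$ and $(1,3)$ in equal proportions, and perturb them by $(3\epsilon,0)$ and $(0,-3\epsilon)$. Each perturbation has size $\epsilon$, while that of the root value $(2,2)$ has size $3\epsilon/2$. Layering has amplified the perturbation. We now show that unlimited amplification occurs for every shape other than the ellipse.

### 4.3. A Rigidity Result

**Proposition 5.** *If $\Omega$ is not an ellipse, then $S(a,\eta)=\infty$ for every $a\in\Omega$ and $\eta\ne0$.*

*Proof.* For positive definite $M\in V$ and $H\in M^\perp=\{H\in V^*:H(M)=0\}$, define
$$
B(M,H)=\operatorname{tr}(M)\,S\big(M/\operatorname{tr}M,\ H|_{V_0}\big).
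$$
This function is positively homogeneous of degree one in $M$, and is a possibly infinite seminorm in $H$. Suppose that $B(M,H)<\infty$ for some $M$ and some $H\neq0$. We show that $\Omega$ is an ellipse.

**Step 1: Concavity.** We claim that for $w=w_\xi$ and $\eta\in V^*$,
$$
M\longmapsto B\big(M,\eta-\eta(M)w\big)\quad\text{is concave on }\Omega_w. \tag{10}
$$
For $H\in M^\perp$, the pullback of the covector $\operatorname{tr}(M)H|_{V_0}$ under $M\mapsto M/\operatorname{tr}M$ is $H$. So the function in (10) is $S$ evaluated at the covector which, in the chart $\Omega_w$, is the constant $\eta|_{\ker w}$. Join two laminates under a new root with direction $\xi$. In the chart, the new node is a barycenter with partial differentials $\theta_1\mathrm{Id}$ and $\theta_2\mathrm{Id}$. The chain rule, followed by a supremum over the two laminates, proves (10).

**Step 2: $B(M,\cdot)$ is a norm for every $M$.** A concave function with values in $[0,\infty]$ on an open convex set is finite everywhere if it is finite at one point. It vanishes everywhere if it vanishes at one point.

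Let $\Sigma(M)\subset M^\perp$ be the subspace on which $B(M,\cdot)$ is finite. By (10) and homogeneity, $\Sigma(M)\oplus\mathbb Rw_\xi$ does not depend on $M$. In particular $\dim\Sigma(M)$ is constant.

Suppose that it equals one, with $\Sigma(M)=\mathbb RH_M$. Choose $M'$ with $H_M(M')\ne0$. Then $H_M$ and $H_{M'}$ are independent, so their span is $\Sigma(M)\oplus\mathbb Rw_\xi$ for every $\xi$. This is impossible because the $w_\xi$ span $V^*$. Thus $B$ is finite everywhere.

The null space of $B(M,\cdot)$ likewise has constant dimension, and it is trivial for $M\in U$.

**Step 3: Identification of $B$.** Define
$$
q(M,H)=\max\{H(M'):M'\in\mathcal C,\ M-M'\in\mathcal C\},\qquad H\in M^\perp .
$$
Replacing $M'$ by $M-M'$ shows that $q$ is even in $H$, and it is a norm. Up to normalization it is the dual Hilbert metric. We prove that $B=cq$ for a constant $c>0$.

Any two-dimensional subspace containing $M$ meets $\partial\mathcal C$ in two rays. It thus gives a decomposition $M=M_1+M_2$ into nonzero singular matrices of $\mathcal C$. Choose $\xi_i\in\ker M_i$, scaled so that $w_i=w_{\xi_i}$ satisfies $w_i(M)=1$. Any $H\in M^\perp$ can be written
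$$
H=t(w_1-w_2)+H_0,\qquad t=H(M_2),\qquad H_0(M_1)=H_0(M_2)=0 .
$$
For $r_1,r_2>0$ put
$$
G(r_1,r_2)=B\big(r_1M_1+r_2M_2,\ t(r_1w_1-r_2w_2)+H_0\big).
$$
When $r_i$ varies, the first argument stays in a level set of $w_i$, and the second changes by multiples of $w_i$. By (10) and homogeneity, $G$ is separately concave. It is nonnegative, so $G(r_1,r_2)/(r_1r_2)$ is nonincreasing in each variable. Letting $r_1=r_2\to\infty$ gives
$$
B(M,H)\ge|H(M_2)|\,B(M,w_1-w_2). \tag{11}
$$
If $t=1$ and $H_0=0$, the quotient is also homogeneous of degree zero, hence constant. That is,
$$
B\big(r_1M_1+r_2M_2,\ w_1/r_2-w_2/r_1\big)=B(M,w_1-w_2). \tag{12}
$$

We have $q(M,w_1-w_2)=1$, since $(w_1-w_2)(M')\le w_1(M)=1$ for every competitor $M'$, with equality at $M_2$. Consequently (11) also holds with $q$ in place of $B$.

Consider the two norms on the plane $V/\mathbb RM$ which are dual to $B(M,\cdot)$ and $q(M,\cdot)$. Let $v$ be the class of $M_2$. By (11), the functional $w_1-w_2$ attains the norm of $v$ for both. So each of the two norms satisfies
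$$
\|v'\|\ge(w_1-w_2)(v')\,\|v\|\quad\text{for all }v',\qquad\text{with equality at }v'=v .
$$
If both are differentiable at $v$, their logarithms therefore have the same differential there. Every ray contains such a class $v$, and norms are locally Lipschitz and almost everywhere differentiable. The two norms are thus proportional, and $B(M,\cdot)=c(M)q(M,\cdot)$.

Finally, any two non-proportional positive definite matrices of $V$ can be written as $M_1+M_2$ and $r_1M_1+r_2M_2$. The two sides of (12) are the values of $c$ at these matrices. Hence $c$ is constant.

It follows that for all $w=w_\xi$ and $\eta\in V^*$,
$$
q_\eta(M):=q\big(M,\eta-\eta(M)w\big)\quad\text{is concave on }\Omega_w. \tag{13}
$$

**Step 4: The boundary of $\Omega$ contains no segment.** Suppose that it does. Choose $\xi$ in the kernel of the midpoint of the segment, and let $w=w_\xi$. Then $\mathcal C\cap\ker w$ is a two-dimensional cone, with generators $P_1,P_2$. Fix $M_0\in\Omega_w$, and define $\eta$ by $\eta(M_0)=0$, $\eta(P_1)=1$, $\eta(P_2)=-1$.

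The competitors $3RP_1$ and $3RP_2$ show that $q_\eta\ge3R$ at the points $M_0+R(3P_1+P_2)$ and $M_0+R(P_1+3P_2)$. By (13), the same bound holds at their midpoint, where $\eta$ vanishes. Dividing by $R$, we find $M'_R\in\mathcal C$ with
$$
M_0/R+2P_1+2P_2-M'_R\in\mathcal C,\qquad\eta(M'_R)\ge3 .
$$
The matrices $M'_R$ are bounded as $R\to\infty$. A limit point lies in $\ker w$, so it equals $s_1P_1+s_2P_2$ with $0\le s_i\le2$. On it $\eta\le2$, a contradiction.

**Step 5: The boundary of $\Omega$ is a conic.** The boundary lies in the algebraic curve $\{\det=0\}$, so it contains an analytic arc. By Step 4 this arc has a point of nonzero curvature. Choose affine coordinates $(s,r)$ centered at this point, in which $\Omega\subset\{r>0\}$ and the boundary is
$$
r=s^2+\kappa s^3+O(s^4).
$$
The supporting line there is unique, so $r$ is the restriction of a functional $w=w_\xi$. On $\Omega_w$ use the affine coordinates $y_1=s/r$ and $y_2=1/r$. The set $\Omega_w$ is stable under increasing $y_2$. Along the arc, $y_1=1/s-\kappa+O(s)$ and $y_2=y_1/s$. Therefore
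$$
\Omega_w=\{y_2>f(y_1)\},\qquad f:\mathbb R\to\mathbb R\ \text{convex},\qquad f(y)=y^2+\kappa y+O(1).
$$

We claim that every subgradient of $f$ at every point $y_0$ equals $2y_0+\kappa$. Otherwise, choose $\mu$ strictly between these two numbers, and replace $f(y)$ by $f(y_0+y)-f(y_0)-\mu y$. This is an affine change of coordinates. With a new constant $\kappa$, and some $\delta$, we then have
$$
f(0)=0,\qquad f(y)\ge2\delta y,\qquad f(y)=y^2+\kappa y+O(1),\qquad\kappa\delta<0 .
$$
We identify affine functions on the chart with elements of $V^*$, and take $\eta=y_2$. By (13), the function $\Psi(R)=q_\eta(\delta,R)-R$ is concave for large $R$.

For a lower bound, let $u>0$ be small and $R=uf(\delta/u)=\delta^2/u+\kappa\delta+O(u)$. Then
$$
(\delta,R)=(1-u)(0,0)+u\big(\delta/u,f(\delta/u)\big).
$$
Both summands, viewed as elements of $V$, belong to $\mathcal C$. Using the first as a competitor gives $q_\eta(\delta,R)\ge(1-u)R$. Hence, for all large $R$,
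$$
\Psi(R)\ge-\delta^2-\kappa\delta u+O(u^2)>-\delta^2 .
$$
A concave function bounded below on a right half-line is nondecreasing, so $\lim_{R\to\infty}\Psi(R)>-\delta^2$.

For an upper bound, fix $\beta>1$ and put
$$
J(y)=R-2\delta y_1+\frac{\beta\delta^2}{R}(y_2-2\delta y_1).
$$
On $\Omega_w$ we have $J\ge R-y_2$, because $y_2\ge2\delta y_1$. For $1/\beta<\beta'<1$ we also have $y_2-2\delta y_1\ge\beta'y_1^2-C$ there. Minimizing over $y_1$ gives
$$
J\ge R\Big(1-\frac1{\beta\beta'}\Big)-\frac{C\beta\delta^2}{R}\ge0
$$
for large $R$. Both inequalities extend by homogeneity to $\mathcal C$. At $M=(\delta,R)$, the functional $H=\eta-\eta(M)w$ therefore satisfies $-H(M')\le J(M')\le J(M)$ for every competitor $M'$. It follows that $\Psi(R)\le(\beta-2)\delta^2$ for large $R$. Letting $\beta\downarrow1$ contradicts the lower bound.

Thus $f$ is a quadratic polynomial. The closed cone over its epigraph is a Lorentz cone, and $\Omega$ is an ellipse. ∎

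### 4.4. Two Effective Covariances on One Tree

**Proposition 6.** *Assume that $\Omega$ is not an ellipse. There exist $r>0$ and a closed convex polygon $\Pi$, with $\bar U\subset\Pi\subset\Omega$, for which the following holds.*

*Call a pair $(a,a')$* live *if $a,a'\in\bar U$ and $|a-a'|\le r$, and* settled *if $a=a'$ is a vertex of $\Pi$. For every live pair $(a,a')$ there is a tree with a live or settled pair $(a_\ell,a'_\ell)$ at each leaf, such that*
$$
F((a_\ell))=a,\qquad F((a'_\ell))=a',\qquad\sum_\ell\theta_\ell a'_\ell=a, \tag{14}
$$
*and the live leaves have total volume at most $1/2$. If $\Omega$ is a triangle, $\Pi$ can be chosen to be a triangle.*

*Proof.* **Step 1: Amplifying in all directions.** Fix $a_0\in\bar U$ and $\Lambda>0$. The seminorms (9) of laminates with root value $a_0$ form a convex family, as we see by joining two such laminates. We claim that one of them exceeds $2\Lambda$ on the whole unit circle of $V_0^*$.

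Otherwise, the Hahn–Banach theorem gives a probability measure $\mu$ on the circle with $\int\mathfrak p\,d\mu\le2\Lambda$ for every seminorm $\mathfrak p$ in the family. If $\mu$ is carried by a pair $\{\pm\eta\}$, this contradicts Proposition 5. If it is not, then $\int|\eta(v)|\,\mu(d\eta)\ge c|v|$ for some $c>0$ and all $v\in V_0$. Each $\mathfrak p$ dominates a function $|\eta(v)|$ with $|v|=\max_{|\eta|=1}\mathfrak p(\eta)$. The family is then bounded, which again contradicts Proposition 5.

For the laminate just obtained, consider the differential of $F$ with respect to the labels lying in $U$. It maps the unit ball of the maximum norm onto a convex set containing the disc of radius $2\Lambda$. Choosing preimages of an orthonormal basis gives a linear right inverse of norm at most $1/(\sqrt2\Lambda)$. Move the labels along this right inverse and apply the inverse function theorem. We obtain a neighborhood $O$ of $a_0$ and maps $c_\ell:O\to\Omega$ such that
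$$
F((c_\ell(z)))=z,\qquad\text{each }c_\ell\text{ is either constant, or }U\text{-valued and }1/\Lambda\text{-Lipschitz}. \tag{15}
$$

**Step 2: Moving the mean while keeping the root value.** We claim that there is $\rho>0$ with the following property. For $a'\in\bar U$, a unit matrix $D\in V_0$ and $0\le t\le\rho$, some laminate has root value $a'$, mean $a'+tD$, and labels in a fixed compact subset of $\Omega$.

Let $\xi$ be a unit eigenvector for the largest eigenvalue of $D$. Since $D$ is traceless, $\nu=w_\xi(D)/w_\xi(a')$ is positive and bounded above and away from zero, uniformly in $D$ and $a'$. Use the two labels $a'\pm sD$ with fractions $(1\pm s\nu)/2$. By (8) the root value is $a'$, while the mean is $a'+s^2\nu D$. Take $s=\sqrt{t/\nu}$, which is small if $\rho$ is.

**Step 3: Combining the two laminates.** Choose $\theta\in(0,1/2]$ with $\theta\operatorname{diam}\Omega\le\rho/4$, and fix any direction $\xi$. For $a'\in\bar U$ and $a$ close to $a'$, there is $a''\in\Omega$ such that layering $a''$ and $a'$ with fractions $\theta$ and $1-\theta$ gives $a$. Solving for $a''$ in the chart shows that $|a''-a'|\le\Lambda|a-a'|$ for a uniform constant $\Lambda$.

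Apply Step 1 with this $\Lambda$, and cover $\bar U$ by finitely many of the neighborhoods $O$. Choose $r\le\rho/4$ so small that, for every live pair, $a''$ exists and lies with $a'$ in one of them.

Form a tree whose root has data $(\xi,\theta,1-\theta)$. Its left subtree is the tree of (15), with $a_\ell=c_\ell(a'')$ and $a'_\ell=c_\ell(a')$. Each of these pairs is live or has equal entries. Let $m$ be the mean of the primed labels in this subtree. Then
$$
\Big|\frac{a-\theta m}{1-\theta}-a'\Big|\le\frac{r+\theta\operatorname{diam}\Omega}{1-\theta}\le\rho .
$$
For the right subtree, use in both labelings a laminate from Step 2 with root value $a'$ and mean $(a-\theta m)/(1-\theta)$. The three identities (14) now hold.

**Step 4: Settling the remaining leaves.** The leaves of the right subtree, and those with constant $c_\ell$, carry equal entries. These lie in a compact subset of $\Omega$ which does not depend on $(a,a')$. Choose a polygon $\Pi\subset\Omega$ containing this set and $\bar U$ in its interior. If $\Omega$ is a triangle, take a slightly smaller triangle.

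Given $a_1,a_2\in\Omega$, their difference is traceless, so $w_\xi(a_1)=w_\xi(a_2)$ for some $\xi\neq0$. In this direction (8) is the arithmetic mean. Every point of $\Pi$ is therefore both the root value and the mean of a laminate labeled by vertices of $\Pi$. Substitute such laminates for the leaves under consideration. This preserves (14), and the remaining live leaves have volume at most $\theta$. ∎

## 5. Mixed MDP Models without a Continuous-Time Limit

We now realize the trees as functions of the state. The following elementary corrector estimate is the only homogenization result needed.

Given a bounded Borel set $E$ and node data $(\xi,\theta_1,\theta_2)$, let $E_1^\epsilon$ be the set of $x\in E$ for which the fractional part of $x\cdot\xi/\epsilon$ is less than $\theta_1$. Let $E_2^\epsilon=E\setminus E_1^\epsilon$. As $\epsilon\to0$,
$$
\mathbf 1_{E_j^\epsilon}\longrightarrow\theta_j\mathbf 1_E\quad\text{weakly-* in }L^\infty. \tag{16}
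$$

**Lemma 7.** *Let $a:\mathbb R^d\to\Omega$ be Borel and equal on $E$ to the matrix $\bar a$ of (8). Let $a^\epsilon$ equal $a_j$ on $E_j^\epsilon$, and $a$ outside $E$. For $u\in C^\infty(\mathbb R^d)$, $\delta>0$ and all sufficiently small $\epsilon$, there is $u'\in u+C_c^\infty$ with*
$$
\|u'-u\|_\infty+\|a^\epsilon:D^2u'-a:D^2u\|_{L^p}<\delta .
$$

*Proof.* Write $w=w_\xi$ and $s_j=(\bar a-a_j):D^2u/w(a_j)$. By (8), $\theta_1s_1+\theta_2s_2=0$. So $s_1=\theta_2s$ and $s_2=-\theta_1s$, where $s=s_1-s_2$.

Let $\chi$ be a $1$-periodic $C^{1,1}$ function with $\chi''=\theta_2$ on $(0,\theta_1)$ and $\chi''=-\theta_1$ on $(\theta_1,1)$. For $\zeta\in C_c^\infty$, put $u^\epsilon=u+\epsilon^2\zeta(x)\chi(x\cdot\xi/\epsilon)$. Almost everywhere,
$$
a^\epsilon:D^2u^\epsilon-a:D^2u=(\zeta-s\mathbf 1_E)\,\chi''(x\cdot\xi/\epsilon)\,w(a^\epsilon)+O(\epsilon)\mathbf 1_{\operatorname{supp}\zeta}.
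$$
Choose $\zeta$ close to $s\mathbf 1_E$ in $L^p$, and then $\epsilon$ small. Finally, mollify the compactly supported $W^{2,p}$ function $u^\epsilon-u$. ∎

**Theorem 8.** *Let $V\subset\mathbb S^d$ be a subspace which contains a positive definite matrix and is not Lorentzian, and let $T>0$. There exist a Borel map $a:\mathbb R^d\to V$ with finitely many values, all positive definite, and a quadratic form $g$, with the following property. For $x_0=0$, $b=0$ and $\sigma(x,\alpha)=\alpha^{1/2}$,*
$$
\liminf_{N\to\infty}\mathbb E\,g(\hat X_T)<\limsup_{N\to\infty}\mathbb E\,g(\hat X_T) \tag{17}
$$
*in both of these cases:*

1. *$A$ is the range of $a$ and $\pi(x)=\delta_{a(x)}$, so that (1) is the ordinary Euler–Maruyama scheme.*
2. *$A$ is a suitable finite set of positive definite matrices in $V$, and $\pi$ is a policy with $a^\pi=a$ which gives every action a probability bounded away from zero.*

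*In both cases $\hat X_T$ does not converge in law. The martingale problem for $\frac12a:D^2$ has more than one solution starting from the origin. If the positive semidefinite matrices of trace one in $V$ form a triangle, three actions suffice in both cases.*

*Proof.* **Step 1: Preliminaries.** A convex body of dimension at least two is an ellipsoid if all its planar sections through an interior point are ellipses [5, (16.12)]. Replacing $V$ by a subspace, we may therefore assume that $\dim V=3$ and that $\Omega$ is not an ellipse.

Take $\Pi$ from Proposition 6, and a closed convex polygon $\Pi'\subset\Omega$ containing $\Pi$ in its interior. Both are taken to be triangles if $\Omega$ is one. Let $\mathcal M$ be the class of all models and policies with $x_0=0$, $b=0$ and covariances in $\Pi'$. Lemma 1 holds on $\mathcal M$, for $t=T$, with a single constant $C_0$. Also $\mathbb E|\hat X_t|^2=t$, since the covariances have trace one.

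Fix a live pair $(a^+,a^-)$ with $Q=a^+-a^-\ne0$, and let $g(x)=x^*Qx$. Choose $\gamma>0$ and then a radius $\varrho$ such that
$$
(C_0+5)\gamma\le T|Q|^2/3,\qquad 2|Q|T^2/\varrho^2\le\gamma .
$$
Let $a_0^\pm(x)=a^\pm$ for $|x|<\varrho$, and let both fields equal one fixed vertex of $\Pi$ elsewhere. Put $\psi^\pm=Q:a_0^\pm$ and $u_0^\pm=g$.

Finally, let $\|\Phi\|_*=\sum_j2^{-j}|\int\Phi\phi_j|$, where $(\phi_j)$ is dense in the unit ball of $L^1$. This norm metrizes weak-* convergence on bounded subsets of $L^\infty$.

We construct Borel fields $a_k^\pm$ with finitely many values, forming at each point a live or settled pair, and functions $u_k^\pm\in g+C_c^\infty$, such that
$$
\|u_k^\pm-g\|_\infty+\big\|\tfrac12a_k^\pm:D^2u_k^\pm-\psi^\pm\big\|_{L^p}<\gamma . \tag{18}
$$
This holds for $k=0$. We write $e(k)=+$ for even $k$, $e(k)=-$ for odd $k$, and $\tilde a_k=a_k^{e(k)}$.

**Step 2: A mesh adapted to stage $k$.** Suppose that stage $k$ has been constructed. We claim that there are $N_k\ge k+1$ and $\delta_k>0$ such that, on $\mathcal M$ and for $N=N_k$,
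$$
\|a^\pi-\tilde a_k\|_*\le\delta_k\quad\Longrightarrow\quad\big|\mathbb E\,g(\hat X_T)-T\,Q:a^{e(k)}\big|\le(C_0+5)\gamma . \tag{19}
$$
Let $u=u_k^{e(k)}$. By (2) and (18),
$$
\Big|\mathbb E\,g(\hat X_T)-\frac h2\sum_{n=1}^{N-1}\mathbb E\,(a^\pi:D^2u)(\hat X_{t_n})\Big|\le2\gamma+C_u\sqrt h .
$$
Fix $N=N_k$ so large that $C_u\sqrt h+|Q|h\le\gamma$.

For this fixed mesh and $1\le n\le N$, the density of $\hat X_{t_n}$ is a mixture of Gaussian densities with covariances in $h\Pi'$. As the model and policy range over $\mathcal M$, these densities are uniformly bounded, uniformly Lipschitz and tight. They form a relatively compact subset of $L^1$, and so do their products with the bounded function $D^2u$. Bounded weak-* convergence is uniform on such sets. For $\delta_k$ small enough, replacing $a^\pi$ by $\tilde a_k$ in the sum therefore costs at most $\gamma$.

By Lemma 1 and (18), replacing $\frac12\tilde a_k:D^2u$ by $\psi^{e(k)}$ then costs at most $C_0\gamma$. Since $\mathbb P(|\hat X_{t_n}|\ge\varrho)\le T/\varrho^2$, replacing $\psi^{e(k)}$ by the constant $Q:a^{e(k)}$ costs at most $\gamma$. What remains is $(T-h)\,Q:a^{e(k)}$, and (19) follows.

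**Step 3: The next stage.** Suppose that $k$ is even; for odd $k$, exchange the two signs. The set where the pair $(a_k^+,a_k^-)$ is live is a finite union of bounded level sets $E$. On each of them, apply Proposition 6 with $(a,a')=(a_k^+,a_k^-)$.

Go down the tree one node at a time. At each node, split the corresponding set into layers, and apply Lemma 7 to both fields, with their respective functions $u$ and a common small period. This partitions $E$ into sets $E_\ell$, on which we define
$$
a_{k+1}^+=a_\ell,\qquad a_{k+1}^-=a'_\ell .
$$
Settled points are left unchanged. There are finitely many operations, each with an arbitrarily small error, so the strict inequalities (18) can be preserved.

By (16), we can also make each $\|\mathbf 1_{E_\ell}-\theta_\ell\mathbf 1_E\|_*$ arbitrarily small. The last identity in (14) then says that $\tilde a_{k+1}=a_{k+1}^-$ is weakly close to $\tilde a_k=a_k^+$. We choose the periods so that
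$$
\|\tilde a_{k+1}-\tilde a_k\|_*\le2^{-k-1}\min_{j\le k}\delta_j, \tag{20}
$$
and so that the measure of the live set is multiplied by at most $2/3$. This completes the induction.

**Step 4: The limiting policy.** Almost every point is eventually settled. Thus $\tilde a_k$ converges almost everywhere to a Borel field $a$ whose values are vertices of $\Pi$; on the exceptional null set we assign any vertex. By (20), $\|a-\tilde a_k\|_*\le\delta_k$ for every $k$.

Hence the conclusion of (19) holds, for all $k$, for every member of $\mathcal M$ with $a^\pi=a$. Since $Q:a^+-Q:a^-=|Q|^2$, the expectations along $N_{2k}$ exceed those along $N_{2k+1}$ by at least $T|Q|^2/3$. This is (17).

The first case of the theorem belongs to $\mathcal M$. For the second, let $A$ be the set of vertices of $\Pi'$. Each vertex of $\Pi$ is a convex combination of all the elements of $A$ with positive weights, and these weights define $\pi$.

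The fourth moments of $\hat X_T$ are bounded, so (17) rules out convergence in law. Proposition 2 then provides two distinct solutions of the martingale problem. ∎

We can now state the classification.

**Theorem 9.** *Let $V\subset\mathbb S^d$ be a linear subspace containing a positive definite matrix. The following are equivalent.*

1. *$V$ is Lorentzian.*
2. *For every model of Section 2.1 with covariances in $V$, every policy, and all $x_0$ and $T$, the sampled process converges in law as $N\to\infty$.*
3. *The same holds for all such models with finitely many actions, zero drift and state-independent volatility.*
4. *The martingale problem for $\frac12a:D^2$ is well posed for every bounded, uniformly positive definite Borel map $a:\mathbb R^d\to V$.*

*When these conditions hold, the limit is the relaxed diffusion, and the expected costs converge as in (4).*

*Proof.* Theorem 4 shows that the first statement implies the second, hence the third. Applied to a single action with $\sigma=a^{1/2}$, it also gives the fourth. If the first statement fails, Theorem 8 shows that the other three fail. ∎

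**Corollary 10.** *Consider the models of Section 2.1 with state-independent volatility, in dimension $d$ and with at most $m$ actions. Every policy in every such model has a limit in law if and only if $d\le2$ or $m\le2$. The same condition is necessary and sufficient for weak uniqueness to hold for all time-independent Borel diffusion matrices with at most $m$ values, all positive definite.*

*Proof.* Sufficiency follows from Theorem 9 and the first two examples of Section 3. For $d\ge3$ and $m\ge3$, apply Theorem 8 to the matrices $\operatorname{diag}(z_1,z_2,z_3,\dots,z_3)$. ∎

## 6. What Does the Criterion Leave Open?

The classification concerns linear spaces of covariances. It does not say that every action set with a non-Lorentzian span admits a divergent policy. Step 1 of the proof of Theorem 4 allows a small arbitrary perturbation, so covariances sufficiently close to one positive definite matrix always give convergence. The construction of Section 5 may need a large ellipticity ratio, and we do not determine the threshold for a given shape.

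The divergent policy oscillates on infinitely many scales. When $a^\pi$ is continuous, the martingale problem is well posed [20], and Proposition 2 gives convergence whatever the geometry. The Lorentz condition is what makes it possible to dispense with all regularity of the policy.

Finally, we obtain convergence in law for each fixed policy, with no rate and no uniformity over policies. Time-dependent policies and degenerate covariances are not covered.
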